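# A sharp inflation threshold for the modified extended Kalman filter on a nearly linear neuron

Claude

*Autonomous unpublished manuscript*

**Abstract** The modified extended Kalman filter (MEKF) for nonlinear least squares multiplies its covariance by $1+\alpha$ at each step. It is studied here for one neuron with $n$ weights and an activation whose slope is within $c$ of one. The data are noise-free and the inputs are independent and uniform on a sphere. We take $c$ small, $n$ large, and $\log(1/c)\le n\alpha\le n$. For the activation $v+c\sin v$, global convergence is lost asymptotically at $n\alpha c^2=2$, whatever the other tuning constants. Above this threshold, the error grows exponentially, with high probability, from every sufficiently distant initial estimate. Below it, the error decays exponentially, almost surely, from every initial estimate. For $n\alpha c^2\le1/36$, convergence holds for every activation of the class. A deterministic divergent example with uniformly bounded covariances is also given.

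**Keywords** Nonlinear least squares · Extended Kalman filter · Covariance inflation · Divergence · Random Riccati equation

## 1 Introduction

The extended Kalman filter (EKF) is a standard incremental method for nonlinear least squares [2]. Alessandri, Cuneo, Pagnan, and Sanguineti [1] proposed a variant, the MEKF, whose covariance is inflated by a factor $1+\alpha$. Such inflation remains in use in online learning [3, 4]. Theorem 2 of [1] states that the error is exponentially bounded for every $\alpha>0$ and every initial estimate. Besides regularity and boundedness conditions, it requires the error dynamics to contract at least as well as their linearization [1, Assumption 6]. It is natural to ask whether this requirement can be dropped when the model is almost linear and the data are exact and well distributed.

The general stability results in [5, 6] are local, and the example of nonconvergence recalled in [6] is strongly nonlinear. The global results in [7] concern linear and truncated logistic filters without inflation. The closest sufficient condition known to us is the sector condition of Boutayeb, Rafaralahy, and Darouach [8]. For $n$ weights and slopes within $c$ of one, conditions of that type restrict $n\alpha$ to order $\log(1/c)$ (see Sect. 4).

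We prove that, for a single neuron with isotropic inputs, small $c$, and large $n$, the actual limit on $n\alpha$ has order $c^{-2}$. For one analytic activation we identify the constant. In particular, for any fixed $\alpha\in(0,1]$, an arbitrarily weak nonlinearity destroys the global error bound of [1] in all sufficiently large dimensions.

Two classical facts suggest this scaling. Recursive least squares with forgetting has an excess error of order $n\alpha$ times the noise variance [9], and multiplicative noise produces stability thresholds [10]. Here the noise is the linearization error. The approximation in [9], however, concerns small $n\alpha$, whereas the threshold lies where $n\alpha$ is large and the covariance is very ill-conditioned. We use instead an exact identity for the Kalman update, written in terms of volume sampling [11, 12].

Section 2 states the problem. Divergence is proved in Sect. 3 and convergence in Sect. 4. Section 5 concludes, and the technical lemmas are in the Appendix.

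## 2 Statement of the problem and notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_p$ for the $L^p$ norm of a random variable, and $v_-=\max(-v,0)$. The eigenvalues of a positive definite matrix $P$ are $\lambda_1\le\dots\le\lambda_n$.

**Assumption 1** The model is $g(w^Tx)$, with $w\in\mathbb R^n$, $g\in C^1(\mathbb R)$, and $|g'-1|\le c$.

The main example is $g_c(v)=v+c\sin v$.

**Assumption 2** The inputs $x_t$ are independent and uniform on the sphere of radius $\sqrt n$, and $y_t=g(w^{*T}x_t)$ for some $w^*\in\mathbb R^n$.

Thus $w^*$ solves every least-squares problem of the sequence with zero residual.

**MEKF Algorithm** [1] Given $\hat w_0$, $P_0>0$, $R>0$, $\epsilon\ge0$, and $\alpha>0$, let $H_t=g'(\hat w_t^Tx_t)x_t^T$, $K_t=P_tH_t^T/(H_tP_tH_t^T+R)$, and

$$\hat w_{t+1}=\hat w_t+K_t[y_t-g(\hat w_t^Tx_t)],\qquad P_{t+1}=(1+\alpha)(P_t-K_tH_tP_t+\epsilon I).$$

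**Assumption 3** A margin $\eta\in(0,1)$ is fixed, $0<c\le c_0(\eta)$, $n\ge n_0(c,\eta)$, and $\log(1/c)\le n\alpha\le n$.

The theorems assert that suitable $c_0$ and $n_0$ exist, independent of $g,w^*,\alpha,\epsilon,R$, and the initialization. The letter $C$ denotes absolute constants. The symbol $o(1)$ refers to $n\to\infty$ with $c$ fixed, uniformly in everything else. Put

$$\beta=1+\alpha,\quad \ell=\log\beta,\quad \tau=n\ell,\quad z=R/n+\epsilon/\alpha,\quad h=\lceil1/\alpha\rceil,\quad k_0=\lceil n^{9/10}\rceil .$$

Let $e_t=w^*-\hat w_t$. Dropping the time index, define

$$a=g'(\hat w^Tx),\quad r=R/a^2,\quad S=r+x^TPx,\quad \nu=\frac{y-g(\hat w^Tx)}a,\quad \xi=\nu-x^Te .$$

One step of the Markov chain $(e_t,P_t)$ is

$$e'=e-Px\,\nu/S,\qquad P^+=P-Pxx^TP/S,\qquad P'=\beta(P^++\epsilon I),\tag{1}$$

where

$$|a-1|\le c,\qquad |\xi|\le\frac{2c}{1-c}\,|x^Te|.\tag{2}$$

A superscript $+$ on a function of $(e,P)$ means evaluation at $(e',P^+)$. A prime means evaluation at $(e',P')$.

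For $g=g_c$ and large errors we shall use the *limit step*. This is (1) with $a=1+c\cos\phi$ and $\nu=\rho\,x^Te$, where $\rho=1/a$ and $\phi$ is a uniform angle independent of $x$. It satisfies (2), and

$$E\xi^2=\big(\tfrac12c^2+O(c^3)\big)\|e\|^2,\qquad E[\xi x]=(E\rho-1)e,\qquad 0\le E\rho-1\le c^2.\tag{3}$$

Given a Lyapunov function $W(e,P)$, we write $\Phi=E\log(W'/W)$ for the actual step and $\Phi^\infty$ for the same expectation under the limit step.

Our Lyapunov functions are built as follows. Use an eigenbasis of $P$ as coordinates, and let $\sigma_k$ be the $k$th elementary symmetric polynomial of the eigenvalues. Draw a $k$-element set $J\subset\{1,\dots,n\}$ with probability $\sigma_k^{-1}\prod_{i\in J}\lambda_i$, and let $\pi_i^k$ be the probability that $i\in J$. Define

$$D_k=\operatorname{diag}(1-\pi_i^k),\qquad U_k=e^TD_ke,\qquad s_k=\frac{k\sigma_k}{\sigma_{k-1}},\qquad \chi_k=\frac1k\sum_i\pi_i^kx_i^2 .$$

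Informally, $U_k$ is the squared error outside the $k$ most uncertain directions. The matrix $D_k=\nabla\sigma_{k+1}(P)/\sigma_k(P)$ is continuous in $P$ and is unchanged when $P$ is multiplied by $\beta$. Lemma 2 proves the identity

$$k(U_{k-1}^+-U_{k-1})=q_k\Big[k(U_k-U_{k-1})+\frac{Q_k}{\chi_k}\Big]-\frac{s_k^+\nu^2}{S},\qquad q_k=\frac{\chi_ks_k}{r+\chi_ks_k}.\tag{4}$$

Here

$$Q_k=\xi^2+2\xi\,x^TD_ke+x^TM_kx,\tag{5}$$

and $M_k=M_k(e,P)$ is symmetric, with trace $U_k$ and nuclear norm at most $3U_k$.

Finally, fix a sufficiently large absolute constant $C_0$. Let $\mathcal K$ be the compact set of matrices satisfying

$$\lambda_1\ge\alpha z/C_0,\qquad \lambda_j\ge z\beta^j/C_0\quad(j\ge h),\tag{6a}$$

$$\lambda_n\le C_0z\beta^{2n},\qquad \lambda_j\le C_0z\beta^j\quad(j\le n/2),\tag{6b}$$

$$|\log(s_k/s_{k_0})+\ell k|\le\Delta\quad(k_0\le k\le n/5),\tag{6c}$$

where $\Delta=C_0(c+\exp(-\tau/5)+\tau n^{-1/20})$. Lemma 3 shows that, after a transient, $P_t\in\mathcal K$ with high probability. It also shows that, for $P\in\mathcal K$ and $k\le n-2h$,

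$$s_k/k\ge z\beta^{n-k}/C,\qquad\text{and}\qquad s_k/k\le Cz\beta^{n-k}\ \text{ if }k\ge2n/3 .\tag{7}$$

The same bounds hold at $P^++uI$ for $0\le u\le\epsilon$.

## 3 Divergence above the threshold

**Theorem 1** *Let Assumptions 1–3 hold with $g=g_c$ and $n\alpha c^2\ge2+\eta$. For every $\vartheta>0$ and every compact set $\mathcal P$ of positive definite matrices, there are $\varrho,\kappa>0$ with the following property. If $P_0\in\mathcal P$ and $\|e_0\|\ge\varrho$, then, with probability at least $1-\vartheta$,*

$$\|e_t\|^2\ge\kappa\,\|e_0\|^2\exp\Big(\frac{\eta c^2t}{20n}\Big)\qquad\text{for all }t\ge0 .$$

*Proof* Let $k_1=\lfloor(1-c)n\rfloor$ and

$$W=\sum_{k=k_0}^{k_1}kU_{k-1},$$

so that $U_{n-1}\le W\le n^2\|e\|^2$. All sums in this proof have this range. Since $\tau\ge(2+\eta)c^{-2}-o(1)$, we have $k_1\le n-2h$ and $\tau\exp(-c\tau)\le Cc^3$. We first consider the limit step, with $P\in\mathcal K$ and, by homogeneity, $\|e\|=1$.

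*Time update.* By Lemma 2(iii) and (7), along $P^++uI$ the logarithmic derivative of $W$ is at least $-C\exp(-c\tau)/z$. Since $\epsilon/z\le\alpha\le2\tau/n$,

$$\log W'\ge\log W^+-Cc^3/n.\tag{8}$$

*Measurement update.* We sum (4), using $q_k\le1$, $U_k\le U_{k-1}$, $s_k^+\le s_k$, and $S\ge\chi_{k_0}s_{k_0}$. The sum of $(k+1)U_k-kU_{k-1}$ telescopes and is at least $-k_0$. Hence $W^+\ge W+nY$, where

$$Y=\frac1n\sum_k\Big(\frac{q_kQ_k}{\chi_k}-U_k\Big)-\frac{k_0}n-\frac{\theta\nu^2}{\chi_{k_0}},\qquad \theta=\frac1n\sum_k\frac{s_k}{s_{k_0}} .$$

For $k\le n/5$, (6c) and monotonicity give $s_k/s_{k_0}\le\min(1,\exp(\Delta-\ell k))$. For larger $k$ the ratio is at most $\exp(\Delta-\tau/6)$. Therefore

$$\theta\le\frac{1+\Delta}\tau+\exp(\Delta-\tau/6)\le\frac{1+Cc}\tau+o(1).\tag{9}$$

By (7), $1-q_k\le r/(\chi_ks_{k_1})\le C\exp(-c\tau)/\chi_k$. The weights in $\chi_k$ are at most $1/k_0$, so Lemma 1(i) gives $1/\chi_k\to1$ in every $L^p$. By (3) and (5), $EQ_k\ge E\xi^2+U_k$. It follows that

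$$\|Y\|_4\le C,\qquad EY\ge\frac{c^2}2-\frac1\tau-Cc^3-o(1)\ge\frac{\eta c^2}7 .\tag{10}$$

*Lower tail.* By (4) and Lemma 2(ii), $f_k=S(r+\chi_ks_k)U_{k-1}^+$ is a nonnegative polynomial in $(x,\rho)$, even in $x$ and of degree at most 8. Put $f=\sum_kkf_k/(R+s_k)$. Then

$$|\log(SW^+/f)|\le C+\max_k|\log\chi_k| .$$

The right side is bounded in $L^4$, because $\sum_kE|\log\chi_k|^4\le Cn/k_0^2$. Lemma 1(ii), applied to $f$ and $S$, shows that $\log W^+$ has variance at most $C$. Consequently,

$$\Pr(W^+\ge W/2)\ge\tfrac12\quad\Longrightarrow\quad\big\|(\log(W^+/W))_-\big\|_2\le C.\tag{11}$$

*Expected logarithm.* Put $\omega=n/W\ge1/n$, so that $W^+/W\ge1+\omega Y$.

Suppose first that $\omega\le c^3$. On the event $\omega Y\ge-1/2$ we use $\log(1+v)\ge v-v^2$. On the complement, which has probability at most $C\omega^4$, we have $Y<0$. By (11) and the Cauchy–Schwarz inequality, the complement contributes at least $-C\omega^2$. Thus (10) gives

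$$E\log(W^+/W)\ge\omega EY-C\omega^2\ge\eta c^2/(8n).\tag{12}$$

Suppose next that $\omega>c^3$. Then $n^{-1}\sum_kU_k\le1/(c^3k_0)=o(1)$. Moreover, Lemma 2(i), (6b), and (7) give $W\ge n^2\exp(-2\tau)/C$, so $1/\tau=o(1)$. By (5) and (9), $Y=(1-c)\xi^2+o(1)$ in $L^1$.

The variable $\xi=(\rho-1)x^Te$ has a limiting law with no atom at zero. Hence $\Pr(Y<0)=o(1)$, and by (11) the negative part of $\log(W^+/W)$ has mean $o(1)$. Its positive part is at least $\log(1+c^3\max(Y,0))$, whose mean is bounded away from zero. So the final bound in (12) holds in this case too.

*Conclusion.* By (8) and (12), $\Phi^\infty\ge\eta c^2/(9n)$ on $\mathcal K$. Lemma 4(ii) gives $\varrho_0$ such that $\Phi\ge d=\eta c^2/(10n)$ whenever $P\in\mathcal K$ and $\|e\|\ge\varrho_0$. Up to the stopping time $T$ of Lemma 4(i), we then have

$$\|e_t\|^2\ge\frac{W_t}{n^2}\ge\frac{\lambda_1(P_0)}{n^3\lambda_n(P_0)}\,\|e_0\|^2\exp(dt/2-A).$$

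Choose $A_0$ with $\Pr(A\le A_0)\ge1-\vartheta$, uniformly in the initial condition. If $\|e_0\|$ is large enough, the right side exceeds $\varrho_0^2$ for all $t$ on this event. Hence $T=\infty$ there. $\square$

The analysis in [1] is deterministic and assumes uniform bounds on the covariance. These bounds do not prevent divergence.

**Corollary 1** *Take the model and parameters of Theorem 1 and any $P_0>0$. There are an initial estimate and a deterministic sequence of inputs on the sphere, with exact outputs, such that:*

1. *$p_{\min}I\le P_t\le p_{\max}I$ for all $t$, with $p_{\min}>0$;*
2. *the Hessians at $w^*$ of the averaged least-squares costs are uniformly positive definite for all large $t$;*
3. *$\|e_t\|$ grows exponentially.*

*Proof* Apply Theorem 1 and Lemma 3 with $\mathcal P=\mathcal K\cup\{P_0\}$ and $\vartheta=1/2$, and fix a large $T$. From each state with $\|e\|\ge\varrho$ and $P\in\mathcal P$, the growth event and $\Omega_T$ occur together with positive probability.

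So some block of $T$ inputs at least doubles $\|e\|$, ends with covariance in $\mathcal K$, and has Gram matrix at least $I$. Within the block, the squared error is at least $\kappa\|e\|^2$ and the covariance stays in a fixed compact set. Concatenating such blocks proves the claims. $\square$

This example satisfies all of [1, Assumption 5], and its secant and tangent slopes differ by at most $2c$. A single neuron lacks the density property assumed in [1], but that property serves there only to bound the residuals, which vanish here.

The least-squares problem itself is easy. The update $\hat w\leftarrow\hat w+x[y-g(\hat w^Tx)]/n$ decreases $\|e\|^2$ by at least $(1-c^2)(x^Te)^2/n$ at every step.

## 4 Convergence below the threshold

The next theorem shows that the constant 2 in Theorem 1 cannot be lowered. It also shows that no other activation of the class has a threshold of smaller order in the range of Assumption 3.

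**Theorem 2** *Let Assumptions 1–3 hold. Suppose that either*

*(i) $n\alpha c^2\le1/36$, or*

*(ii) $g=g_c$ and $n\alpha c^2\le2-\eta$.*

*Then, for all $\hat w_0$ and $P_0>0$, almost surely $\limsup_{t\to\infty}t^{-1}\log\|e_t\|<0$.*

*Proof* Here $\frac12\log(1/c)\le\tau\le2/c^2$. We write $\delta_c$ for quantities that, once $n\ge n_0$, are bounded by a function of $c$ vanishing as $c\to0$. Let $\kappa\in(0,1]$ and put

$$k_1=n-2h,\quad b_k=\exp(\kappa\sqrt{k/n}),\quad d_k=\beta^{k-n},\quad L=3\log\tau,\quad u_0=\epsilon/\alpha .$$

With a large absolute constant $K$, define

$$G=\sum_{k=1}^{k_1}kb_kU_{k-1},\qquad V=z\,e^T(P+u_0I)^{-1}e,\qquad W=G+\frac{KL^2n}{\alpha}V .$$

Sums now run over $1\le k\le k_1$. Fix $P\in\mathcal K$. The following estimates use only (2), so they apply to the limit step as well.

By (7), $s_k\ge nz\exp(\tau/2)/C$ for $k\le n/2$. The weights in $\chi_k$ are at most $\min(1/k,\lambda_n/s_k)=o(1)$. Hence $\chi_k$ and $1/\chi_k$ tend to 1 in every $L^p$, uniformly in $k$.

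*Drift of $V$.* The upper half of the eigenvalues exceeds $u_0$. So the variable $S_{u_0}$ of Lemma 2(ii) is at least $r+\frac12u_0\sum_{i>n/2}x_i^2$, and $\|1/S_{u_0}\|_2\le C/(nz)$. Also, $\|u_0(P+u_0I)^{-1}e\|^2\le V$. Identity (17) therefore gives

$$EV^+\le V+C(V+c^2\|e\|^2)/n.$$

Since $P'+u_0I\ge\beta(P^++u_0I)$ and $n\alpha$ is large,

$$EV'-V\le-\alpha V/3+Cc^2\|e\|^2/n.\tag{13}$$

*Small eigenvalues.* Put $\mathcal E=L^2V+\tau^{-2}\|e\|^2$. We claim that

$$U_{k_1}+\sum_k\big(1+\ell(n-k)\big)d_k(U_{k-1}-U_k)+\frac1n\sum_kd_kU_k\le C\mathcal E.\tag{14}$$

The indices with $\ell(n-k)>L$ contribute at most $C(1+L)\exp(-L)\|e\|^2$, by telescoping. If $\ell(n-k)\le L+1$, then $k\ge2n/3$, and Lemma 2(i) and (7) give

$$U_k\le\max(s_k/k,u_0)\,e^T(P+u_0I)^{-1}e\le CV/d_k .$$

This handles the first and third terms of (14). Since $d_{k+1}-d_k=\alpha d_k$, summation by parts bounds the sum of $d_k(U_{k-1}-U_k)$ over $\ell(n-k)\le L$ by $CLV$. This proves (14). The same argument applies at $(e',P^++uI)$, with bound $C\mathcal E^+$.

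*Time update of $G$.* Lemma 2(iii), (7), (14), and $\epsilon\le\alpha z$ give $G'-G^+\le Cn\mathcal E^+$. The bound $\|e'-e\|\le\sqrt n\lambda_n|\nu|/(\chi_1s_1)$ has $L^2$ norm $o(1)\|e\|$. Together with the bound on $EV^+$, this gives $E\mathcal E^+\le C\mathcal E$.

*Measurement update of $G$.* Multiply (4) by $b_k$ and sum. From (7),

$$k(1-q_k)\le Cnd_k/\chi_k,\qquad 1-q_k\le C\big(d_k+\exp(-\tau/2)\big)/\chi_k .$$

Completing the square in (5) gives $\|(Q_k)_-\|_2\le CU_k$. By (14), replacing every $q_k$ by 1 therefore costs at most $Cn\mathcal E$ in the upper bound for the mean.

Next, $(k+1)(b_{k+1}-b_k)\ge\frac\kappa2b_k\sqrt{k/n}$, so

$$\sum_kb_k[(k+1)U_k-kU_{k-1}]\le-\frac\kappa2\sum_kb_k\sqrt{k/n}\,U_k+CnU_{k_1}.$$

For the last term of (4), Lemma 2(ii) and (6c) give $\sum_kb_ks_k^+\ge(1-\delta_c)ns_{k_0}/\tau$. Moreover, $S=r+\chi_1s_1$, where $r\le\delta_cs_1$ and $s_1\le s_{k_0}+k_0\lambda_n=(1+o(1))s_{k_0}$. Hence

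$$E\sum_kb_ks_k^+\nu^2/S\ge(1-\delta_c)\,n\|e\|^2/\tau .$$

*Total drift.* Combine these estimates with (13), noting that $c^2L^2\to0$ as $c\to0$. For $K$ large enough,

$$\frac1nE[W'-W]\le B-\frac{1-\delta_c}\tau\|e\|^2-L^2V,\tag{15}$$

where

$$B=\frac1n\sum_kb_k\Big[E\xi^2+2E[\xi x]^TD_ke-\frac\kappa2\sqrt{k/n}\,U_k\Big].$$

Also $W\le n^2(3\|e\|^2+KL^2V)$. If $\tau B/\|e\|^2$ is at most a constant less than 1, (15) and Jensen's inequality bound the expected logarithmic increment by $-2n^{-2}$.

If $E\xi^2\le\delta^2\|e\|^2$, then $\|E[\xi x]\|\le\delta\|e\|$. Using $\|D_ke\|^2\le U_k$ and maximizing over $U_k$, we get

$$B\le\delta^2\|e\|^2\,\frac1n\sum_kb_k\Big(1+\frac2\kappa\sqrt{n/k}\Big).\tag{16}$$

*Case (i).* Take $\kappa=1$ and $\delta=2c/(1-c)$. Since

$$\int_0^1\exp(\sqrt v)(1+2/\sqrt v)\,dv=4\exp(1)-2<8.88,$$

we obtain $\tau B\le0.99\|e\|^2$. Lemma 4(i) and $W\ge\|e\|^2$ give the conclusion.

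*Case (ii).* Take $\kappa=c$. For the limit step, (3) bounds the middle term in $B$ by $2c^2U_k$. The last term absorbs it unless $k\le16c^2n$. Hence

$$\tau B\le\tfrac12(1+Cc)c^2\tau\|e\|^2\le(1-\eta/3)\|e\|^2.$$

By Lemma 4(ii), $\Phi\le-n^{-2}$ on $\mathcal K$ when $\|e\|$ exceeds some $\varrho_1$. For the actual step, $|\xi|\le c(x^Te)^2$, so (16) gives the same bound when $\|e\|$ is below some $\varrho_0>0$.

Let $\mathcal Z=\{\|e\|\le\varrho_1\}\times\mathcal K$. Lemma 4(i), applied from each integer time, gives exponential convergence on the event that $\mathcal Z$ is visited finitely often. By Lévy's zero–one law, it remains to bound the probability of exponential convergence away from zero for initial states in $\mathcal Z$.

Feed the algorithm cyclically with the coordinate vectors multiplied by $\sqrt n$. Then $P_t$ lies between two diagonal solutions of the covariance recursion, started from multiples of $I$ and driven by the same $r_t$. Their diagonal entries stay in a compact subinterval of $(0,\infty)$, since each coordinate is measured once per cycle. Their inverses approach each other at rate $\beta^{-t}$, since $v\mapsto v/(\beta(1+\epsilon v))$ is $\beta^{-1}$-Lipschitz. So the off-diagonal entries of $P_t$ tend to zero.

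By (1) and (2), each step multiplies the measured coordinate of $e$ by a factor whose modulus is at most a constant less than 1. It changes the other coordinates by a vanishing multiple of $\|e\|$. Thus $e_t\to0$, uniformly over $\mathcal Z$.

Let $\mathcal P$ be a compact neighborhood of the covariances so obtained. By Lemma 4(i), there is $\varrho_2>0$ such that, from $\{\|e\|\le\varrho_2\}\times\mathcal P$, the error stays below $\varrho_0$ and decays exponentially with probability at least $1/2$. By uniform continuity, all inputs close enough to a fixed finite part of the cyclic sequence take $\mathcal Z$ into this set. Such inputs have positive probability. $\square$

We now compare Theorem 2 with the usual quadratic argument. With $u=0$, (17) says that a measurement changes $e^TP^{-1}e$ by $\xi^2/r-\nu^2/S$. Requiring this to be nonpositive gives the sector condition $|\xi/\nu|^2\le r/S$ of [8].

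A measurement lowers $\log\det P$ by $\log(S/r)$, while the time update raises it by at least $\tau$. A bounded covariance therefore forces $S/r\ge(1+\alpha)^n$ in long-run geometric mean. The sector condition thus certifies only nonlinearities of order $(1+\alpha)^{-n/2}$. Under Assumptions 1–3, the correct order is $(n\alpha)^{-1/2}$.

## 5 Conclusions

For a nearly linear neuron with many weights and isotropic inputs, the inflation that the MEKF tolerates is inversely proportional to the number of weights. For $g_c$, the critical value is asymptotically $\alpha=2/(nc^2)$, and no choice of $\epsilon$, $R$, or $P_0$ moves it. So the global bound of [1] cannot be recovered by replacing its Assumption 6 with a dimension-free bound on the nonlinearity.

The constants $c_0$ and $n_0$ have not been made explicit. The range $n\alpha<\log(1/c)$, multilayer networks, and the batch and iterated algorithms of [1] are not covered.

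## Appendix

This appendix proves the four lemmas used above, under Assumptions 1–3.

**Lemma 1** *Let $x$ be uniform on the sphere of radius $\sqrt n$, let $\rho$ be as in the limit step, and let $p\ge1$.*

*(i) For symmetric $M$, $\|x^TMx\|_p$ is at most $C_p$ times the nuclear norm of $M$. If $\chi=\sum_i\omega_ix_i^2$, with $\sum_i\omega_i=1$ and $0\le\omega_i\le\omega\le1/C_p$, then $\|\chi-1\|_p+\|1/\chi-1\|_p\le C_p\sqrt\omega$.*

*(ii) If $f(x,\rho)\not\equiv0$ is a polynomial of degree at most 8 that is even in $x$, then $\|\log|f|-E\log|f|\|_p\le C_p$.*

*(iii) Let the rows of $X$ be $j$ independent inputs, where $j\le n/2$ or $j=2n$. With probability at least $1-\exp(-n/C)$, its $\min(j,n)$ singular values lie in $[\sqrt n/C,C\sqrt n]$. For $j\le n/4$, the same holds for its restriction to a fixed subspace of dimension at least $n/2$.*

*Proof* Write $x=\sqrt n\,Z/\|Z\|$ with $Z$ standard Gaussian. Then $x^TMx=E[Z^TMZ\mid x]$. Jensen's inequality transfers the standard Gaussian bounds on $\|x^TMx\|_p$, $\|\chi-1\|_{2p}$, and $\|1/\chi\|_{2p}$. This gives (i).

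For (ii), make $f$ homogeneous of degree 8 in $x$ by using $\|x\|^2=n$. Replacing $x$ by $Z$ then adds $4\log(\|Z\|^2/n)$ to $\log|f|$, and this term has bounded moments. The Carbery–Wright inequality [13] states that $\Pr(|f|\le\theta E|f|)\le Cd\,\theta^{1/d}$ for a polynomial of degree at most $d$ under a log-concave law. Together with Markov's inequality, it proves (ii) when $\rho$ is uniform on its range. The actual law of $\rho$ has a density bounded in $L^{3/2}$ with respect to that uniform law, so Hölder's inequality completes the proof.

For $j\le m$, the singular values of a $j\times m$ Gaussian matrix are within $\sqrt j+s$ of $\sqrt m$, except with probability $2\exp(-s^2/2)$ [14]. Concentration of the row norms gives (iii). $\square$

**Lemma 2** *For every $P>0$ the following hold.*

*(i) $U_k$ and $s_k$ are nonincreasing in $k$, with $U_0=\|e\|^2$, $s_1=\operatorname{tr}P$, and $s_1-s_k\le k\lambda_n$. Each $s_k$ is homogeneous of degree one and nondecreasing in each eigenvalue. Moreover,*

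$$\pi_i^k\le k\lambda_i/s_k,\qquad D_k\le(I+kP/s_k)^{-1}\le D_{k-1}.$$

*(ii) Let $u\ge0$, $A=P+uI$, and $S_u=r+u\,x^TPA^{-1}x$. Then*

$$e'^T(P^++uI)^{-1}e'=e^TA^{-1}e-\frac{\nu^2}S+\frac{(\xi+u\,x^TA^{-1}e)^2}{S_u}.\tag{17}$$

*For $1\le k<n$, (4) and (5) hold, $S\ge\chi_ks_k$, and*

$$\frac{k}{k+1}s_{k+1}\le s_k^+=s_k\,\frac{r+\chi_{k+1}s_{k+1}}{r+\chi_ks_k}\le s_k .$$

*(iii) Along $P+uI$, with $e$ fixed, $\dfrac{dU_k}{du}=\dfrac k{s_k}\big[(n-k)(U_{k-1}-U_k)-U_k\big]$.*

*Proof* (i) Let $\sigma_k^{(i)}$ omit $\lambda_i$. The odds $\pi_i^k/(1-\pi_i^k)=\lambda_i\sigma^{(i)}_{k-1}/\sigma^{(i)}_k$ increase with $k$, by Newton's inequalities. Directly from the definitions,

$$\pi_i^k=\frac{k\lambda_i}{s_k}(1-\pi_i^{k-1}),\qquad s_k=\sum_i\lambda_i(1-\pi_i^{k-1}),\qquad\frac{\partial\log s_k}{\partial\log\lambda_i}=\pi_i^k-\pi_i^{k-1}.$$

All the claims follow.

(ii) The matrix $\begin{pmatrix}A&Px\\x^TP&S\end{pmatrix}$ has Schur complements $S_u$ and $P^++uI$. Evaluating the quadratic form of its inverse at $(e,\nu)$ in both ways gives (17). Evaluating its determinant gives

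$$S\det(P^++uI)=S_u\det A .$$

Comparing coefficients yields $S\sigma_{k-1}^+=\sigma_{k-1}(r+\chi_ks_k)$. This gives the formula for $s_k^+$. Since $P^+\le P$, we also get $S\ge\chi_ks_k$ and $s_k^+\le s_k$. Interlacing, part (i), and Newton's inequalities give $s_k^+/k\ge\sigma_k^{(n)}/\sigma_{k-1}^{(n)}\ge\sigma_{k+1}/\sigma_k$.

For $u>0$, let $J$ contain each $i$ independently with probability $\lambda_i/(\lambda_i+u)$, and write $\langle\cdot\rangle$ for the average over $J$. Then

$$S_u=r+u\langle\|x_J\|^2\rangle,\qquad u\,e^TA^{-1}e=\langle\|e_{J^c}\|^2\rangle,\qquad u\,x^TA^{-1}e=\langle x_{J^c}^Te_{J^c}\rangle .$$

By independence, the covariance of $\|x_J\|^2$ and $\|e_{J^c}\|^2$ is minus the variance of $x_{J^c}^Te_{J^c}$. Put

$$\Psi(J)=\|x_J\|^2\|e_{J^c}\|^2+(\xi+x_{J^c}^Te_{J^c})^2.$$

Multiplying (17) by $S_u\det A$ gives

$$S\det(P^++uI)\,e'^T(P^++uI)^{-1}e'=\det A\,\big[r\,e^TA^{-1}e+\langle\Psi\rangle\big]-\nu^2\det(P^++uI).$$

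Now $\det A\cdot e^TA^{-1}e=\sum_ju^{n-1-j}\sigma_jU_j$. Comparing the coefficients of $u^{n-k}$, we find

$$S\sigma_{k-1}^+U_{k-1}^+=r\sigma_{k-1}U_{k-1}+\sigma_k\langle\Psi\rangle_k-\nu^2\sigma_k^+,$$

where the subscript denotes conditioning on $|J|=k$. Division by $S\sigma_{k-1}^+$ gives (4), with

$$Q_k=\langle(\xi+x_{J^c}^Te_{J^c})^2\rangle_k+\operatorname{Cov}_k(\|x_J\|^2,\|e_{J^c}\|^2).$$

The first term contributes to $M_k$ a positive semidefinite matrix of trace $U_k$. The second equals $-\sum_{i,j}\Sigma_{ij}x_i^2e_j^2$, where $\Sigma$ is the covariance matrix of the indicators of $J$. The rows of $\Sigma$ sum to zero, and its off-diagonal entries are nonpositive by Newton's inequalities. So this term has trace zero and nuclear norm at most $2\sum_j\Sigma_{jj}e_j^2\le2U_k$.

(iii) The derivatives of $\sigma_k$ and of $\sigma_kU_k=\sum_ie_i^2\sigma_k^{(i)}$ are $(n-k+1)\sigma_{k-1}$ and $(n-k)\sigma_{k-1}U_{k-1}$, respectively. $\square$

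**Lemma 3** *The bounds (7) hold as stated. Moreover, there are events $\Omega_t$ and variables $\Gamma_t\ge0$, given by fixed functions of $x_{t-n^2},\dots,x_{t-1}$, such that $\Pr(\Omega_t^c)\le n^{-10}$ and $\|\Gamma_t\|_2\le Cn$, with the following property. For every compact set of initial covariances there is $t_0$ such that, for all $t\ge t_0$ and all $e_0$:*

- *$P_t$ satisfies (6a);*
- *$\log(\lambda_n(P_t)/(\alpha z))\le\Gamma_t$;*
- *$P_t\in\mathcal K$ on $\Omega_t$.*

*Proof* We begin with (7). Put $j=n-k$ and $\zeta=k/s_k$. Taking traces in Lemma 2(i) gives $j\le\sum_i(1+\zeta\lambda_i)^{-1}\le j+1$. Consequently,

$$h\le\sum_{i>j-h}\frac1{\zeta\lambda_i},\qquad\text{and}\qquad h\le\zeta\sum_{i\le j+1+h}\lambda_i\quad\text{if }j\le n/3 .$$

Insert (6a) and (6b) and sum the geometric series to get (7). Only the lower bounds with $i>h$ are used. By interlacing and $\epsilon\le z$, the argument therefore also applies to $P^++uI$.

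For the remaining claims, let $\hat P_t$ solve the covariance recursion with $r_t\equiv R$ and $\hat P_0=P_0$. Monotonicity and homogeneity give $(1+c)^{-2}\hat P_t\le P_t\le(1-c)^{-2}\hat P_t$. So it suffices to treat $\hat P_t$, the comparison accounting for the term $c$ in $\Delta$. We drop the hats.

*Lower bounds.* We have $\operatorname{tr}P_{t+1}^{-1}\le(\operatorname{tr}P_t^{-1}+n/R)/\beta$. Hence, after a transient, $\lambda_j\ge j\alpha R/(2n)$. Interlacing gives

$$\lambda_{j+1}(P_{t+1})\ge\beta(\lambda_j(P_t)+\epsilon),\qquad\lambda_0=0 .$$

Thus also $\lambda_j\ge j\epsilon$, and so $\lambda_j\ge j\alpha z/3$. Iterating the interlacing inequality from $j=h$ proves (6a).

*Upper bounds.* Starting at a time $t$, consider a Gaussian random walk $v_i$ with initial covariance $P_t$ and increments of covariance $\beta^{-i}\epsilon I$. Observe $x_{t+i}^Tv_i$ in independent noise of variance $\beta^{-i}R$. The Kalman prediction covariances are $\beta^{-i}P_{t+i}$, and the innovation variances are $\beta^{-i}S_{t+i}$.

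Let $X$ contain the first $j$ inputs. The observations equal $Xv_0$ plus independent noise with some covariance $N$. The increments have total variance at most $2\epsilon/\alpha$ in each direction, so the Schur product theorem gives

$$\|N\|\le R+2\epsilon\|X\|^2/\alpha.\tag{18}$$

Estimate $v_j$ by applying the pseudoinverse $X^\dagger$ to the observations. By optimality of the Kalman filter, every unit vector $f$ in the row space of $X$ satisfies

$$f^TP_{t+j}f\le\beta^j\big(4\epsilon/\alpha+2\|X^\dagger\|^2\|N\|\big).$$

This proves (6b) on the events of Lemma 1(iii). With $j=2n$, it also permits $\Gamma_t=Cn+\log(1+\|X^\dagger\|^2)$, where $X$ contains the last $2n$ inputs. Jensen's inequality and the inverse Wishart mean give $E\|X^\dagger\|^2\le n/(n-1)$, so $\|\Gamma_t\|_2\le Cn$.

*Sums of $\log S_t$.* Start from a deterministic covariance. Up to an additive constant, $Z_T=\sum_{i<T}\log S_i$ is the log-determinant of the covariance of the observations. As a function of $x_i$ alone, it is a constant plus $\log(\beta^{-i}R+x_i^TMx_i)$, where $M$ is the covariance of $v_i$ given the other observations. Lemma 1(ii) thus bounds its Doob martingale differences in every $L^p$. Burkholder's inequality gives

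$$\|Z_T-EZ_T\|_p\le C_p\sqrt T.\tag{19}$$

Run two copies with the same inputs from $\underline pI$ and $\bar pI$, where $\underline p=\alpha z/C_0$ and $\bar p=C_0z\beta^{2n}$. A measurement decreases the nonnegative difference of their log-determinants by $\log(\bar S_i/\underline S_i)\ge0$. The time update does not increase that difference. Hence

$$\sum_i\log(\bar S_i/\underline S_i)\le n\log(\bar p/\underline p)\le Cn\tau\log n .$$

Among the first $\lceil n^{3/5}\rceil$ consecutive windows of length $k_0$, one therefore has expected gap at most $Cn^{2/5}\tau\log n$. Let it start at the deterministic time $T\le2n^{3/2}$, and let $k_0\mu$ be the expected sum of $\log\underline S_i$ over it.

For a window starting at any late time $t'$, start the two copies at $t'-T$. On the event giving (6b) at that time, they enclose the actual covariance. Apply (19) with large $p$ and deviations $n^{4/5}$, and take a union bound over $t'=t,t+k_0,\dots$. This gives an event $\mathcal A_t$ of probability at least $1-n^{-11}$ on which

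$$\Big|\sum_{i<k}\log S_{t+i}-k\mu\Big|\le Ck\tau n^{-1/10}\tag{20}$$

for all multiples $k\le n/4$ of $k_0$. It depends only on the inputs with indices between $t-n^2$ and $t+n$.

Define $\Omega_t$ by two requirements. The bounds of Lemma 1(iii) hold for the last $j$ inputs, for every $j\le n/2$ and for $j=2n$. Also, $\mathcal A_t$ has conditional probability at least $1/2$ given the inputs before $t$. Then $\Pr(\Omega_t^c)\le n^{-10}$.

*Proof of (6c).* Fix a past in $\Omega_t$, and let $X$ contain the next $k$ inputs. The Gaussian representation gives

$$\sum_{i<k}\log S_{t+i}=\tfrac12\ell k(k-1)+\log\det(XP_tX^T+N).$$

Apply Lemma 1(iii) to $X$ and to its restriction to the upper half of the eigenvectors. By (6a) and (18), $N\le C\exp(-\tau/2)XP_tX^T$, except with exponentially small probability.

By the Cauchy–Binet formula,

$$\Theta=\frac{\det(XP_tX^T)}{k!\,\sigma_k}=\Big\langle\frac{\det(X_J)^2}{k!}\Big\rangle_k$$

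has mean 1. The squared determinant of a $k\times k$ Gaussian matrix is a product of independent chi-square variables with $1,\dots,k$ degrees of freedom. Normalizing the rows does not decrease its expected logarithm. Jensen's inequality thus gives $E\log\Theta\ge-C\log n$, whence $E|\log\Theta|\le C\log n$. So, with probability $1-o(1)$, $|\log\Theta|\le\sqrt n$ for all the multiples $k$ considered.

These events have a common point with $\mathcal A_t$. Put $F(k)=\log(k!\sigma_k)=\sum_{j\le k}\log s_j$, which depends on $P_t$ alone. Then (20) gives, for all those $k$,

$$|F(k)-k\mu+\ell k^2/2|\le\gamma k,\qquad\gamma=C\big(\exp(-\tau/2)+\tau n^{-1/10}\big).$$

Let $m$ be the least multiple of $k_0$ with $m\ge n\sqrt{\gamma/\tau}$. Then $m\le2n\sqrt{\gamma/\tau}\le n/40$. For $k_0\le k\le n/5$, monotonicity places $\log s_k$ between the averages of $\log s_j$ over the nearest blocks of length $m$ on either side whose endpoints are multiples of $k_0$. For $k<m$, use $\log s_k\le F(k_0)/k_0$ as the upper bound instead. This gives

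$$|\log s_k-\mu+\ell k|\le C(\ell m+\gamma n/m)\le C\sqrt{\gamma\tau},$$

which implies (6c). $\square$

**Lemma 4** *Let $W(e,P)$ be continuous and quadratic in $e$. Suppose that $W\ge U_{n-1}$, and that $W\le n^4\|e\|^2$ whenever (6a) holds.*

*(i) Fix a sign and a set $\mathcal D\subset\mathbb R^n\setminus\{0\}$. Suppose that $\pm\Phi\ge d$ on $\mathcal D\times\mathcal K$, where $n^{-2}\le d\le1$. Let $e_0\ne0$, and let $T$ be the first time with $P_T\in\mathcal K$ and $e_T\notin\mathcal D$. Then*

$$\pm\log(W_t/W_0)\ge dt/2-A\qquad\text{for all finite }t\le T .$$

*Here $A$ is a finite random variable, tight uniformly over $e_0$ and over $P_0$ in compact sets.*

*(ii) If $g=g_c$, then $\Phi-\Phi^\infty\to0$ as $\|e\|\to\infty$, uniformly in $P\in\mathcal K$.*

*Proof* Let $\varkappa$ be the condition number of $P$, and let $\psi$ be the angle between $P^{-1}e$ and $x$. The vector $P^{-1}(e'-e)$ is parallel to $x$. Hence (1) and (2) give

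$$\frac{\sin\psi}{\varkappa}\le\frac{\|e'\|}{\|e\|}\le1+2\varkappa .$$

Also, $U_{n-1}=e^TP^{-1}e/\operatorname{tr}P^{-1}\ge\|e\|^2/(n\varkappa)$ and $\|\log\sin\psi\|_2\le C$. So $\log(W'/W)$ is bounded in $L^2$, uniformly over $e\ne0$ and over compact sets of $P$. By Lemma 3, for $t\ge t_0$ its conditional $L^2$ norm is at most $C(n+\Gamma_t)$.

(i) For $t_0\le t<T$, the signed increment has conditional mean at least $d-B_t$, where $B_t=C(n+\Gamma_t)\mathbf 1_{\Omega_t^c}$. The sequence $B_t$ is stationary, has finite range of dependence, and has mean at most $Cn^{-4}<d/4$. Therefore $\sup_t(\sum_{t_0\le i<t}B_i-dt/4)$ is finite almost surely, with a law that does not depend on the initial condition.

The martingale part $\mathcal M_t$ has increments of uniformly bounded variance. By the Hájek–Rényi inequality, the probability that $|\mathcal M_t|>A_0+dt/4$ for some $t$ is at most a constant times $\sum_t(A_0+dt/4)^{-2}$. This tends to zero as $A_0\to\infty$. The first $t_0$ conditional means are bounded, and (i) follows.

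(ii) By compactness, it suffices to consider sequences along which $\|e\|\to\infty$ while $P$ and $e/\|e\|$ converge. By the Riemann–Lebesgue lemma, $(x,\ \hat w^Tx\bmod2\pi)$ converges in law to $(x,\phi)$. Moreover, $|a\nu-x^Te|\le2c$. Hence $\log(W'/W)$ converges in law to its counterpart for the limit step. The uniform $L^2$ bound holds for both kinds of step, so $\Phi$ and $\Phi^\infty$ have the same limit. $\square$

## References

1. Alessandri, A., Cuneo, M., Pagnan, S., Sanguineti, M.: A recursive algorithm for nonlinear least-squares problems. Comput. Optim. Appl. **38**, 195–216 (2007)
2. Bertsekas, D.P.: Incremental least squares methods and the extended Kalman filter. SIAM J. Optim. **6**(3), 807–822 (1996)
3. Ollivier, Y.: Online natural gradient as a Kalman filter. Electron. J. Stat. **12**(2), 2930–2961 (2018)
4. Chang, P.G., Durán-Martín, G., Shestopaloff, A.Y., Jones, M., Murphy, K.: Low-rank extended Kalman filtering for online learning of neural networks from streaming data. arXiv:2305.19535 (2023)
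5. Reif, K., Günther, S., Yaz, E., Unbehauen, R.: Stochastic stability of the discrete-time extended Kalman filter. IEEE Trans. Autom. Control **44**(4), 714–728 (1999)
6. Krener, A.J.: The convergence of the extended Kalman filter. arXiv:math/0212255 (2002)
7. de Vilmarest, J., Wintenberger, O.: Stochastic online optimization using Kalman recursion. arXiv:2002.03636 (2020)
8. Boutayeb, M., Rafaralahy, H., Darouach, M.: Convergence analysis of the extended Kalman filter used as an observer for nonlinear deterministic discrete-time systems. IEEE Trans. Autom. Control **42**(4), 581–586 (1997)
9. Eleftheriou, E., Falconer, D.D.: Tracking properties and steady-state performance of RLS adaptive filter algorithms. IEEE Trans. Acoust. Speech Signal Process. **34**(5), 1097–1110 (1986)
10. Athans, M., Ku, R., Gershwin, S.B.: The uncertainty threshold principle: some fundamental limitations of optimal decision making under dynamic uncertainty. IEEE Trans. Autom. Control **22**(3), 491–495 (1977)
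11. Deshpande, A., Rademacher, L., Vempala, S., Wang, G.: Matrix approximation and projective clustering via volume sampling. Theory Comput. **2**, 225–247 (2006)
12. Kulesza, A., Taskar, B.: Determinantal point processes for machine learning. Found. Trends Mach. Learn. **5**(2–3), 123–286 (2012)
13. Carbery, A., Wright, J.: Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. Math. Res. Lett. **8**(3), 233–248 (2001)
14. Davidson, K.R., Szarek, S.J.: Local operator theory, random matrices and Banach spaces. In: Handbook of the Geometry of Banach Spaces, vol. I, pp. 317–366. North-Holland, Amsterdam (2001)
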